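# Averaging Assignments over Submarkets: Optimal Rebates and Strict Budget Balance for Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ risk neutral agents with unit demand must share $p\le n-2$ heterogeneous objects. The HETERO mechanism of Gujar and Narahari forms its rebates as signed averages of Clarke payments over submarkets. We ask what happens when the assignments themselves are averaged in this way. We characterize the signed averages that are lotteries and are truthful in expectation. For each of them, the optimal redistribution index is the value of the linear program that Gujar and Narahari derived for one-dimensional, scaling based valuations. We solve that program in closed form.

One of these averages yields a truthful-in-expectation, individually rational mechanism that assigns every object and whose payments always sum to zero. If $p/n\to\alpha<1/2$, it loses a fraction $2^{-(1-H(\alpha)+o(1))n}$ of the optimal welfare in the worst case, where $H$ is the binary entropy. Excluding a random agent loses $1/n$. Among all truthful, individually rational mechanisms with no deficit, our exponent is optimal, and for $1/2<\alpha<1$ a loss of $\Omega(1/(n\log n))$ is unavoidable.

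## 1. Introduction

Suppose that a group owns $p$ different objects and that each of its $n$ members can use one. The Clarke mechanism finds the efficient assignment, but it collects money that the group would like to keep. Rebates can return much of this money, though not all of it.

Gujar and Narahari (2011) showed that linear rebates guarantee nothing for heterogeneous objects, and they offered two remedies. The first restricts the valuations: each agent has one private number, which is scaled by a public quality $\gamma_j$ for each object. The best rebates then solve a linear program. The second, HETERO, allows all valuations. It runs the Clarke mechanism in the submarkets obtained by removing agents, and combines the revenues with weights of both signs.

Each of these submarkets produces an assignment as well as a revenue, and HETERO discards the assignment. Our question is whether *the assignments can be combined with signed weights too*. There are two apparent obstacles. The result may have negative probabilities, and a truthful mechanism taken with a negative weight rewards lying.

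We determine exactly when neither problem occurs. The answer connects the two remedies: every valid choice of weights behaves, for the purpose of redistribution, like a scaling based market whose qualities are chosen by the designer. Suitable qualities allow all the money to be returned.

### 1.1 Relevant Work

Moulin (2009) and Guo and Conitzer (2009) found the worst case optimal rebates for identical objects. Gujar and Narahari (2011) conjectured that HETERO achieves the same guarantee for heterogeneous objects, and Guo (2012) proved it. These mechanisms are efficient and leave a surplus.

The classical way to leave no surplus is to exclude a random agent and pay her the Clarke revenue of the others (Green & Laffont, 1979; Faltings, 2005). This loses a fraction $1/n$ of the welfare. Nath and Sandholm (2016) study such *sink* mechanisms in general quasi-linear domains. We know of no better published worst case guarantee for heterogeneous objects under strict budget balance.

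For one object, Long, Mishra, and Sharma (2017) obtain exponentially small loss with lotteries that depend on the ranks of the bids. Our balanced mechanism reduces to theirs when $p=1$. We also recall a working paper by Long on several identical objects, which we have not consulted, and we claim no novelty for identical objects. Ranking mechanisms rely on one-dimensional bids, for which monotonicity suffices for truthfulness.

We borrow two tools. The count in Lemma 1 comes from geometric optimization (Clarkson, 1993; Gärtner & Welzl, 2001). Lemma 2 restates the monotonicity property behind Guo's (2012) proof. We prove both in the forms we need.

### 1.2 Contributions and Outline

Throughout, agents have unit demand, $n\ge p+2$, and truthfulness is in expectation over the lottery.

- We characterize the signed averages of submarket assignments that are truthful lotteries, and find their exact efficiency loss (Theorem 1).
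- We solve the linear program for scaling based valuations in closed form, as Gujar and Narahari asked (Theorem 2). We show that it also gives the optimal redistribution index of every truthful average on unrestricted valuations (Theorem 3).
- We find the most efficient average that permits strict budget balance, and make it individually rational (Theorem 4).
- We show that its loss is within a polynomial factor of that of every truthful, feasible, individually rational mechanism. This gives the optimal exponent, and a threshold at $p=n/2$ (Theorem 5 and Corollary 1).

Section 2 fixes the notation. Sections 3, 4, and 5 treat truthfulness, rebates, and strict budget balance. Section 6 gives numerical values and Section 7 concludes. The two lemmas are proved in the appendices.

## 2. Preliminaries and Notation

### 2.1 The Model and Notation

Agent $i\in N=\{1,\dots,n\}$ bids $b_i\in\mathbb R_{\ge0}^p$ and has quasi-linear utility. We write $U+i$ and $U-i$ for adding and removing an agent. Efficient assignments are taken to assign all $p$ objects.

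| Symbol | Meaning |
|---|---|
| $W(U)$ | Value of an efficient assignment to the agents in $U$ |
| $B(U)$ | The $p$ winners in $U$ |
| $x(U)$ | That assignment, as a 0/1 matrix with rows $x_i(U)$ |
| $t_i(U)$ | Clarke payment $W(U-i)-W(U)+b_i\cdot x_i(U)$ |
| $t(U)$ | Clarke revenue $\sum_{i\in U}t_i(U)$ |
| $a_m$ | $\binom{n-1}{m}$ |
| $L$ | $a_p/\sum_{m\ge p}a_m$ |

Table 1: Notation

Ties between winner sets are broken in favor of the larger $\sum_{i\in B}2^{-i}$. For each $p$-set $B$ we fix an efficient assignment $x(B)$, and we put $x(U)=x(B(U))$.

In a *unit profile of level $m$*, exactly $m$ agents bid 1 for every object and the others bid 0. We often use $\binom nm=a_{m-1}+a_m$, which gives
$$\sum_{m>l}(-1)^{m-l-1}\binom nm=a_l.\tag{1}$$

### 2.2 Important Definitions

**Definition 1.** A randomized mechanism is *DSIC* if truthful bidding maximizes each agent's expected utility, whatever the others bid. Write $u_i$ for this truthful expected utility. The mechanism is *individually rational* (IR) if $u_i\ge0$ at every profile. It is *feasible* if the expected payments always have a nonnegative sum, and *strictly budget balanced* if that sum is always zero.

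If $x_i$ is the vector of assignment probabilities of agent $i$ in a DSIC mechanism, the envelope formula gives
$$u_i(b)=u_i(0,b_{-i})+\int_0^1 b_i\cdot x_i(sb_i,b_{-i})\,ds.\tag{2}$$

**Definition 2.** The *loss* of a mechanism is the supremum of $1-\sum_iu_i/W(N)$ over profiles with $W(N)>0$. The *efficiency loss* is defined in the same way, with the expected value of the assignment in place of $\sum_i u_i$. The two agree under strict budget balance.

**Definition 3.** Let $c_{p+1},\dots,c_n$ be real numbers of any sign with $\sum_s\binom ns c_s=1$. The *averaged rule* and its payments are
$$x^c=\sum_{|U|>p}c_{|U|}\,x(U),\qquad t_i^c=\sum_{|U|>p,\ U\ni i}c_{|U|}\,t_i(U),\qquad t^c=\sum_it_i^c.$$
The rule is *admissible* if $x^c$ is always the mean of a lottery over assignments, and some payments make it DSIC.

We shall see that the payments $t_i^c$ then make it DSIC. By (2), all other DSIC payments have expectation $t_i^c-r_i(b_{-i})$ for some *rebates* $r_i$. Their *redistribution index* is the infimum of $\sum_ir_i/t^c$ over profiles with $t^c>0$.

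### 2.3 Identical Objects and Scaling Based Valuations

For the efficient rule, the best index of feasible, IR rebates is $1-L$, whether the objects are identical or heterogeneous (Moulin, 2009; Guo & Conitzer, 2009; Guo, 2012).

Now let $b_{ij}=\gamma_jv_i$, with public qualities $\gamma_1\ge\dots\ge\gamma_n=0$ and $\gamma_1>0$. The number of positive qualities is arbitrary here. Put $\tau_m=\sum_{j<m}j(\gamma_j-\gamma_{j+1})$. Program (11) of Gujar and Narahari maximizes $e$ over $z\ge0$ subject to
$$e\tau_m\le mz_{m-1}+(n-m)z_m\le\tau_m\qquad(0\le m\le n).\tag{3}$$
With $A_m=\binom nm\tau_m$ and $y_m=na_mz_m$, the constraints become
$$eA_m\le y_{m-1}+y_m\le A_m,\qquad y\ge0,\qquad y_{-1}=y_n=0.\tag{4}$$
We denote the optimal value by $e(\gamma)$.

## 3. Truthful Averaging over Submarkets

Vector bids cannot be ranked in the way that scalar bids can. We give a rank to each possible set of winners instead.

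**Definition 4.** An agent $i\notin B$ *objects* to a $p$-set $B$ if $i\in B(B+i)$, that is, if she would displace one of its members.

**Lemma 1.**

1. *If $U'\subseteq U$ and $|U'|\ge p$, then $B(U)\cap U'\subseteq B(U')$.*
2. *A $p$-set $B\subseteq U$ equals $B(U)$ if and only if no member of $U$ objects to it.*
3. *For $0\le k\le|S|-p$, exactly $\binom{p-1+k}{k}$ of the $p$-subsets of $S$ have $k$ objectors in $S$.*

In particular, whatever the bids, exactly $\binom{p+k}{p}$ sets have at most $k$ objectors in $N$. Let $\Lambda_k$ be the lottery that draws one such set $B$ uniformly and implements $x(B)$. Thus $\Lambda_0$ is the efficient rule.

For $0\le k\le n-p-1$, define
$$d_k=\sum_{l\ge0}\binom{n-p-1-k}{l}c_{p+1+l},\qquad \mu_k=\binom{p+k}{p}d_k.$$
This change of variables is triangular and invertible, so we may specify a rule by $\mu$.

**Theorem 1.** *An averaged rule is admissible if and only if every $\mu_k\ge0$. In that case:*

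1. *$\mu$ is a probability vector, and $x^c$ is implemented by running $\Lambda_k$ with probability $\mu_k$.*
2. *With the payments $t_i^c$, the rule is DSIC and IR.*
3. *Its efficiency loss is exactly $\sum_k\mu_k\,k/(p+k)$.*

**Proof:**

*Step 1: the lottery.* Group the submarkets by their winner sets. By Lemma 1, a set $B$ with $k$ objectors receives total weight
$$w_k=\sum_{l\ge1}\binom{n-p-k}{l}c_{p+l}.$$
We have $w_{n-p}=0$, and Pascal's rule gives $w_k-w_{k+1}=d_k$. Hence
$$x^c=\sum_kd_k\sum_{B\text{ with at most }k\text{ objectors}}x(B).$$
The same regrouping of $\sum_Uc_{|U|}=1$ gives $\sum_k\mu_k=1$. This proves part 1 when $\mu\ge0$.

*Step 2: incentives.* Fix $i$, and let $T\subseteq N-i$ have at least $p$ members. Lemma 1 gives $B(T+i)\subseteq B(T)+i$, so the markets $T+i$ and $B(T)+i$ have the same winners. Also $W(T)=W(B(T))$. Thus, whatever she bids, agent $i$ gets the same object and makes the same payment in these two markets.

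Let $o(B)$ be the number of objectors to $B$ in $N-i$. Grouping the sets $T$ by $B(T)$ gives
$$(x_i^c,\,t_i^c)=\sum_{B\subseteq N-i,\ |B|=p}d_{o(B)}\,\bigl(x_i(B+i),\,t_i(B+i)\bigr).\tag{5}$$
The coefficients do not depend on $b_i$. If they are nonnegative, agent $i$ faces a nonnegative combination of Clarke mechanisms. This proves part 2 and admissibility.

*Step 3: necessity.* Let the objects be identical, and let the other agents' bids be distinct and positive. Then $o(B)=k$ exactly when the lowest bid in $B$ is the $(p+k)$-th highest in $N-i$. As the bid of $i$ rises past this bid, (5) shows that her probability of winning changes by $d_k\binom{p-1+k}{k}$. DSIC requires this probability to be nondecreasing, so $d_k\ge0$.

*Step 4: efficiency.* The expected value of the assignment is $V=\sum_Uc_{|U|}W(U)$. By the grouping in Step 2, $V$ equals $\sum_Bd_{o(B)}W(B+i)$ plus terms that do not involve $b_i$. So $V$ is nondecreasing in every entry of every bid.

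Set to zero all entries not used by $x(N)$. This preserves $W(N)$ and does not increase $V$. In the new profile no two agents want the same object, so $W(U)$ is additive over the members of $U$. At this profile, for any fixed $i$,
$$\frac{V}{W(N)}=\sum_{U\ni i}c_{|U|}=\sum_kd_k\binom{p-1+k}{k}=\sum_k\mu_k\frac{p}{p+k}.$$
This ratio is therefore a lower bound at every profile, and it is attained. □

## 4. Optimal Rebates for Averaged Rules

### 4.1 A Closed Form for the Linear Program

A *run* is a set $R=\{l,l+2,\dots,l'\}\subseteq\{0,\dots,n\}$. Write $\partial R=\{l-1,l+1,\dots,l'+1\}$. Let $A(X)=\sum_{m\in X}A_m$, with $A_{-1}=A_{n+1}=0$.

**Theorem 2.** *The value of program (3) is*
$$e(\gamma)=\min\left\{\frac{A(\partial R)}{A(R)}:\ R\text{ is a run with }A(R)>0\right\}.$$

**Proof:** We use a standard consequence of Hoffman's circulation theorem. Let a bipartite graph have vertex bounds $0\le f\le g$. There are nonnegative edge weights whose sum at each vertex lies between its bounds if and only if, for every set $X$ within one side, $f(X)$ is at most the sum of $g$ over the neighbors of $X$.

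System (4) is this problem on the path $0,1,\dots,n$, with $f=eA$ and $g=A$. A set within one side splits into maximal runs, and these have disjoint neighborhoods. So for $0\le e\le1$, the system is solvable exactly when $eA(R)\le A(\partial R)$ for every run. The stated minimum is at most 1, as one sees by taking $R$ to be the heavier parity class. □

Gujar and Narahari's Claim 1 is the upper bound given by the two full parity classes, and it was tight in their numerical tests. Other runs can matter. For $n=8$ and positive qualities $(7,7,7,5,5,5)$, we get $(A_4,\dots,A_8)=(420,336,168,288,36)$. Both parity classes have weight 624, so their bound is 1. The true value is $17/24$, attained at $R=\{7\}$.

### 4.2 Unrestricted Heterogeneous Valuations

Fix $s>p$. A function of an $s$-agent market $S$ is of *HETERO type* if it has the form $\sum_{U\subseteq S,\,|U|>p}\theta_{|U|}\,t(U)$ for real constants $\theta_u$. Such a function vanishes at unit profiles of level at most $p$.

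**Lemma 2.** *A function of HETERO type can be given arbitrary values at the unit profiles of levels $p+1,\dots,s$, one value for each level. If these values are nonnegative, the function is nonnegative at every heterogeneous profile.*

**Theorem 3.** *Given an admissible rule, define*
$$\gamma_m=\sum_{k:\ p+k\ge m}\mu_k\frac p{p+k}.$$
*On unrestricted heterogeneous valuations, the largest redistribution index of feasible, IR rebates for this rule is $e(\gamma)$. It is attained by an anonymous rebate function of HETERO type.*

**Proof:** These qualities give $\tau_m=p\sum_{k<m-p}\mu_k$.

*Step 1: revenue at unit profiles.* Take identical objects and bids $v_1>\dots>v_n$. In the terms of (5) with $o(B)=k$, each of the top $p+k$ agents pays $d_k\binom{p-1+k}{k}v_{p+k+1}$ and the others pay nothing. Thus $t^c=p\sum_k\mu_kv_{p+k+1}$. By continuity this holds with ties too, so $t^c=\tau_m$ at unit profiles of level $m$.

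*Step 2: upper bound.* The utility of a zero bidder is her rebate, so IR is equivalent to $r_i\ge0$. Consider feasible, IR rebates of index $e$. Let $y_m$ be the sum of the rebates to the zero bidders over all unit profiles of level $m$. A rebate ignores its recipient's bid, so the rebates to the other agents at these profiles add up to $y_{m-1}$. Hence $y$ satisfies (4), and $e\le e(\gamma)$.

*Step 3: construction.* Take an optimal solution $z$ of (3). The constraints force $z_m=0$ for $m\le p$. By Lemma 2, there is a nonnegative function $r$ of HETERO type on $(n-1)$-agent markets with value $z_m$ at level $m$. Give agent $i$ the rebate $r(N-i)$.

At level $m$ the total rebate is $mz_{m-1}+(n-m)z_m$. The two functions
$$t^c-\sum_ir(N-i)\qquad\text{and}\qquad\sum_ir(N-i)-e(\gamma)\,t^c$$
are of HETERO type on $N$, and by (3) they are nonnegative at unit profiles. By Lemma 2 they are nonnegative everywhere. □

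Taking $\mu_0=1$ recovers Guo's theorem. We now turn to the rules with index 1.

## 5. Strict Budget Balance

### 5.1 The Proposed Mechanism

Define
$$\varepsilon^*(n,p)=\min_{\substack{1\le k\le n-p-1\\ k\text{ odd}}}\ \frac{k}{p+k}\cdot\frac{a_p}{a_p+a_{p+k}}.\tag{6}$$
The term with $k=1$ equals $1/n$. Fix a minimizing $k$, and put $q=p+k$. The mechanism BALANCE works as follows.

- With probability $\mu_0=a_q/(a_p+a_q)$, it implements the efficient assignment. Otherwise it runs $\Lambda_k$.
- The expected payment of agent $i$ is $t_i^c-r(N-i)$. Here $r$ is the function of HETERO type with value $y_m/(na_m)$ at level $m$, where
$$y_m=\begin{cases}0&m\le p,\\ p\mu_0\bigl(a_m-(-1)^{m-p}a_p\bigr)&p\le m\le q,\\ p\,a_m&m\ge q.\end{cases}\tag{7}$$
- Let $u_i$ be the resulting expected utility, computed from the bids, and let $V$ be the expected value of the assignment. When the set $B$ is drawn, agent $i$ pays $b_i\cdot x_i(B)-u_iW(B)/V$. If $V=0$, nobody pays.

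The cases of (7) agree at $m=p$, and also at $m=q$ because $k$ is odd.

**Theorem 4.** *BALANCE is DSIC and assigns all the objects. For every outcome of its lottery, the payments sum to zero and every truthful agent has nonnegative utility. Its loss is $\varepsilon^*(n,p)$. No admissible rule with smaller efficiency loss has strictly budget balanced DSIC payments, even if IR is dropped.*

**Proof:**

*Step 1: balance and IR in expectation.* Here $\tau_m$ is $0$ for $m\le p$, $p\mu_0$ for $p<m\le q$, and $p$ for $m>q$. So (7) gives $y_{m-1}+y_m=A_m$ for all $m$, and $y_n=0$.

We check that $y\ge0$. This is immediate if $k=1$. If $k\ge3$, then $a_q\ge a_p$, since otherwise the minimum in (6) would exceed $3/(2(p+3))>1/n$. Binomial coefficients are unimodal, so $a_m\ge a_p$ for $p\le m\le q$.

Thus $y$ solves (4) with $e=1$. The construction in Theorem 3 gives nonnegative rebates that sum to $t^c$ at every profile. Theorem 1 gives DSIC, IR, and the stated loss.

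*Step 2: each outcome.* By Step 1, $u_i\ge0$ and $\sum_iu_i=V$. If $V>0$, the realized payments therefore have the prescribed expectations and sum to zero. They leave agent $i$ the utility $u_iW(B)/V\ge0$. If $V=0$, all expected values, utilities, and payments vanish.

*Step 3: optimality.* Suppose that an admissible rule has strictly budget balanced DSIC payments. Define $y_m$ from its rebates as in Step 2 of Theorem 3. Then $y_{m-1}+y_m=A_m$, so $\sum_m(-1)^mA_m=0$. By (1), this says
$$\sum_k(-1)^ka_{p+k}\,\mu_k=0.$$
The probability vectors satisfying this equation form a polytope. Each vertex is supported on one even and one odd index. The efficiency loss is linear in $\mu$, so it is minimized at a vertex. If the even index is not 0, the loss is at least $1/(p+1)>1/n$. The remaining vertices give exactly the terms of (6). □

Negative weights are needed whenever $\varepsilon^*<1/n$. Indeed, every term of $t^c$ with $U\ne N$ ignores some agent and cancels in the alternating sum over unit profiles, so strict balance forces $c_n=0$. Nonnegative weights would then leave each agent out with probability at least $1/n$.

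### 5.2 A Lower Bound for All Mechanisms

The next bound also covers mechanisms that burn money or leave objects unassigned. It is an approximate form of the alternating sum argument used for efficient mechanisms by Moulin (2009) and Guo and Conitzer (2009).

**Theorem 5.** *If a DSIC, feasible, IR randomized mechanism has loss at most $\varepsilon\in(0,1]$, then*
$$\varepsilon\Bigl(1+\ln\frac1\varepsilon\Bigr)\ \ge\ \frac{n-p}{2n^2}\,L.$$

**Proof:** Denote the left side by $\lambda$. Then $\lambda\ge\varepsilon$ and $\int_0^1\min(1,\varepsilon p/s)\,ds\le p\lambda$. By feasibility, both the expected value of the assignment and the total utility lie between $(1-\varepsilon)W(N)$ and $W(N)$.

Take a unit profile of level $m\ge p$ and an agent $i$ who bids 1. Let $\pi(s)$ be her probability of winning if she instead bids $s\in[0,1]$ for every object.

- If $m>p$, the optimum is $p$ and the expected value is at most $p-(1-s)\pi(s)$. So $(1-s)\pi(s)\le\varepsilon p$, and $0\le\int_0^1\pi\le p\lambda$.
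- If $m=p$, the optimum is $p-1+s$ and the expected value is at most $p-1+s\pi(s)$. So $s(1-\pi(s))\le\varepsilon p$, and $\int_0^1\pi\ge1-p\lambda$.

Let $y_m$ now be the total utility of the zero bidders over all unit profiles of level $m$. Then $y_m\ge0$ by IR, and $y_n=0$. By (2), the total utility of all agents at level $m$ is $y_{m-1}+y_m$ plus $m\binom nm$ integrals of the kind just bounded. Consequently
$$y_p\le\binom np p^2\lambda,\qquad p\binom nm\bigl(1-(n+1)\lambda\bigr)\le y_{m-1}+y_m\le p\binom nm\quad(m>p).$$

Now $y_p=\sum_{m>p}(-1)^{m-p-1}(y_{m-1}+y_m)$. The coefficients $\binom nm$ of the positive terms add up to $\sum_{m\ge p}a_m=a_p/L$. Using (1), we obtain
$$\binom np p^2\lambda\ \ge\ y_p\ \ge\ pa_p-p(n+1)\lambda\,\frac{a_p}{L}.$$
Divide by $pa_p$ and use $L\le1$. This gives
$$L\le\lambda\Bigl(n+1+\frac{np}{n-p}\Bigr)\le\frac{2n^2\lambda}{n-p}.\qquad\square$$

**Corollary 1.** *Let $\varepsilon_{\rm opt}$ be the infimum of the losses of all DSIC, feasible, IR randomized mechanisms.*

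1. *For all $n\ge p+2$, we have $\varepsilon_{\rm opt}\le\varepsilon^*\le O(n^4)\,\varepsilon_{\rm opt}$.*
2. *If $p/n\to\alpha\in[0,1/2)$, both $\varepsilon_{\rm opt}$ and $\varepsilon^*$ are $2^{-(1-H(\alpha)+o(1))n}$.*
3. *If $p/n\to\alpha\in(1/2,1)$, then $\varepsilon^*=1/n$ for large $n$, and $\varepsilon_{\rm opt}=\Omega(1/(n\log n))$.*

**Proof:** Let $a$ be the largest $a_{p+k}$ with $k$ odd. Since $a_m\le a_{m-1}+a_{m+1}$, every $a_m$ with $m>p$ is at most $2a$. Hence $\varepsilon^*\le a_p/(a_p+a)\le2nL$.

In Theorem 5 we have $\lambda\le2\sqrt\varepsilon$ and $L\ge2^{-n}$, so $\ln(1/\varepsilon)=O(n)$. Substituting this back gives $\varepsilon_{\rm opt}=\Omega(L/n^3)$, which proves part 1.

If $p\le(n-1)/2$, the denominator of $L$ lies between $2^{n-2}$ and $2^{n-1}$. Stirling's formula for $a_p$ then gives part 2.

In part 3, the sequence $a_m$ decreases for $m\ge p$, so $k=1$ is optimal by Step 1 of Theorem 4. Comparison with a geometric series gives $L\ge1-(n-p-1)/(p+1)$, which is bounded away from zero. Theorem 5 yields $\lambda=\Omega(1/n)$, and the bound follows. □

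## 6. Numerical Comparison

Table 2 evaluates (6). The last column shows the worst case fraction of the Clarke revenue that HETERO fails to return.

| $n$ | $p$ | Best $k$ | Loss of random sink | Loss of BALANCE | $L$ |
|---|---|---|---|---|---|
| 10 | 2 | 1 | 0.100 | 0.100 | 0.072 |
| 14 | 2 | 5 | 0.071 | 0.031 | 0.0095 |
| 20 | 2 | 7 | 0.050 | $1.4\times10^{-3}$ | $3.3\times10^{-4}$ |
| 30 | 3 | 11 | 0.033 | $3.7\times10^{-5}$ | $6.8\times10^{-6}$ |
| 50 | 10 | 15 | 0.020 | $7.8\times10^{-5}$ | $1.5\times10^{-5}$ |

Table 2: Worst case guarantees

With 30 agents and 3 objects, BALANCE loses about 900 times less than the random sink. In these rows, a group that can commit to destroying money still gets a somewhat better guarantee from HETERO. BALANCE requires no such commitment.

## 7. Conclusion

We applied the signed averaging of HETERO to assignments. The admissible averages are the mixtures of uniform lotteries over winner sets with few objectors (Theorem 1). Their optimal rebates are governed by the program for scaling based valuations (Theorems 2 and 3). One of them achieves strict budget balance and individual rationality, with the optimal exponential rate of loss when $p/n\to\alpha<1/2$ (Theorem 4 and Corollary 1).

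BALANCE is exactly optimal among strictly balanced averaged rules, but we have shown it to be optimal among all mechanisms only up to a polynomial factor. Closing this gap is open. Its lottery and payments can be computed by enumerating sets of $p$ and $p+1$ agents, which takes polynomial time for fixed $p$. We make no such claim when $p$ grows.

## Appendix A. Proof of Lemma 1

1. Suppose that $i\in B(U)\cap U'$ but $i\notin B(U')$. Superimpose $x(U)$ and $x(U')$. Both assign every object, so the alternating path that starts at $i$ ends at an agent $h\in B(U')\setminus B(U)$. Exchanging along this path gives assignments to $B(U)-i+h\subseteq U$ and to $B(U')-h+i\subseteq U'$. The exchange preserves the sum of the two values and the sum of the two tie-breaking scores. However, each new assignment is strictly worse than the one it replaces, comparing first value and then score. This is a contradiction.

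2. If $B(U)=B$, then $B$ also wins in $B+i$ for each $i\in U$, so nobody in $U$ objects. Otherwise there is some $i\in B(U)\setminus B$, and part 1 gives $i\in B(B+i)$.

3. Let $s=|S|$, and let $\nu_k$ be the number of $p$-subsets with $k$ objectors in $S$. Counting the subsets of size $p+l$ by their winners gives
$$\sum_k\nu_k\binom{s-p-k}{l}=\binom s{p+l}\qquad(0\le l\le s-p).$$
This triangular system determines the $\nu_k$, so they do not depend on the bids. For identical objects with distinct bids, a set has $k$ objectors exactly when its lowest member has rank $p+k$. Hence $\nu_k=\binom{p+k-1}{p-1}$. □

## Appendix B. Proof of Lemma 2

We show that every market $S$ with $s$ agents has numbers $\hat v_{p+1}\ge\dots\ge\hat v_s\ge0$ such that, for every $u>p$,
$$\sum_{U\subseteq S,\ |U|=u}t(U)=p\sum_{m=p+1}^s\binom{m-1}{p}\binom{s-m}{u-p-1}\hat v_m.\tag{8}$$

This suffices. For identical objects, (8) holds with $\hat v_m$ equal to the $m$-th highest bid, because $t(U)$ is $p$ times the $(p+1)$-th highest bid in $U$. So if a function of HETERO type has value $\phi_m$ at level $m$, its value at $S$ is $\sum_m(\hat v_m-\hat v_{m+1})\phi_m$, where $\hat v_{s+1}=0$. Moreover, the coefficient matrix of (8) is triangular with nonzero diagonal after reversing the order of $m$. Hence the $\phi_m$ can be prescribed freely.

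*Step 1: prices.* Fix an object $j$ and add a second copy of it. For $|U|>p$, let $W_j(U)$ and $B_j(U)$ be the optimal value and the $p+1$ winners in this enlarged market. Lemma 1 applies there with $p+1$ in place of $p$, and all objections below refer to the enlarged market.

Put $P_j(U)=W_j(U)-W(U)\ge0$. We use two classical facts.

- The Clarke payment of the agent who receives $j$ is $P_j(U)$, so that $t(U)=\sum_jP_j(U)$ (Leonard, 1983).
- An agent and an object are complements in the optimal assignment problem, so $P_j(U)$ does not decrease when agents are added (Shapley, 1962).

Replacing $U$ by $B_j(U)$ preserves $W_j$ and does not increase $W$. Together with the second fact, this gives $P_j(U)=P_j(B_j(U))$.

*Step 2: a recursion.* Let $Q_k(S,F)$ be the sum of $P_j(C)$ over the $(p+1)$-sets $C$ with $F\subseteq C\subseteq S$ that have exactly $k$ objectors in $S$. Empty sums are zero. An agent $h\in B_j(S)\setminus F$ objects to every such set that omits her. Therefore
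$$Q_k(S,F)=Q_k(S,F+h)+Q_{k-1}(S-h,F).\tag{9}$$

*Step 3: removing an agent.* We claim that if $F\subseteq B_j(S)$ and $i\in S\setminus F$, then $Q_k(S-i,F)\le Q_k(S,F)$ for all $k$. We use induction on $|S\setminus F|$. If $|S|=p+1$, the left side is zero. Otherwise there are three cases.

- Some $h\in B_j(S)$ lies outside $F+i$. By Lemma 1, $h\in B_j(S-i)$ and $F\subseteq B_j(S-h)$. Expand both sides by (9), and apply the induction hypothesis to $(S,F+h)$ and to $(S-h,F)$.
- $B_j(S)=F$. The only set counted is $F$, which has no objectors, so the two sides are equal.
- $B_j(S)=F+i$. Put $S_0=S$, and obtain $S_{l+1}$ from $S_l$ by deleting the unique member of $B_j(S_l)\setminus F$. Then $S_1=S-i$. Repeated use of (9) gives $Q_k(S,F)=P_j(S_k)$ and $Q_k(S-i,F)=P_j(S_{k+1})$, each read as zero once fewer than $p+1$ agents remain. Monotonicity of $P_j$ gives the claim.

*Step 4: the numbers $\hat v_m$.* Write $Q^j_k(S)=Q_k(S,\emptyset)$. Double counting and Step 3 give
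$$(s-p-1-k)\,Q^j_k(S)+(k+1)\,Q^j_{k+1}(S)=\sum_{i\in S}Q^j_k(S-i)\le s\,Q^j_k(S).$$
So $Q^j_k(S)/\binom{p+k}{p}$ is nonincreasing in $k$. Define
$$\hat v_{p+1+k}=\frac{\sum_jQ^j_k(S)}{p\binom{p+k}{p}}.$$
These numbers are nonnegative and nonincreasing. A set $C$ with $k$ objectors equals $B_j(U)$ for exactly $\binom{s-p-1-k}{u-p-1}$ sets $U\subseteq S$ of size $u$. Summing $P_j(U)=P_j(B_j(U))$ over $U$ and $j$ gives (8). □
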